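\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rq}{\mathsf{Rq}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dual}[1]{\langle#1\rangle}
\newcommand{\spa}[1]{\mathrm{span}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for\\ Riemannian Acceleration with Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao and Chen proved that their eigensolver RAP (Riemannian Acceleration with Preconditioning) converges locally at the rate $1-1/(2\sqrt{\kappa})$. We give a short, elementary proof for the same algorithm and the same rate, with a weaker initial condition and a smaller prefactor. The key observation is that each momentum vector lies in the trial space of the preceding Rayleigh--Ritz step, so Galerkin orthogonality can take the place of geodesic convexity. The proof needs no Hessian bound away from the eigenvector, no leading angle, no estimate sequence and no curvature comparison theorem. The accelerated rate for Schwarz preconditioners follows in a few lines.
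\end{abstract}

\section{Introduction}
Let $A$ and $M$ be symmetric positive definite $n\times n$ matrices, and let $\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the pencil $(A,M)$. We consider solving
\[
Au=\lambda_1Mu
\]
by minimizing the Rayleigh quotient $\Rq(x)=x^\T Ax/x^\T Mx$, with the help of a symmetric positive definite preconditioner $B$. The extreme eigenvalues of $B^{-1}A$ are written $\nu_{\min}$ and $\nu_{\max}$, and we put $\kappa_\nu=\nu_{\max}/\nu_{\min}$ and $\gap=1-\lambda_1/\lambda_2$.

\paragraph{Preconditioned eigensolvers}
Preconditioned steepest descent gains one digit in $O(\kappa_\nu/\gap)$ steps \cite{Neymeyr}. For the locally optimal method LOPCG, the square root of this number is expected \cite{Knyazev01}. Shao and Chen \cite[Theorem~29]{SC} proved such a bound for RAP, which combines the Riemannian momentum scheme of Zhang and Sra \cite{ZS} with a Rayleigh--Ritz step. Their theorem is the subject of this paper.

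\paragraph{Proofs based on convexity}
The argument in \cite{SC} shows that a sublevel set of $\Rq$ on the $B$-sphere is geodesically convex, and bounds the Riemannian Hessian on that set through a quantity called the leading angle. It then applies the estimate sequence and the metric distortion theorem of \cite{ZS}, keeping the iterates inside two nested balls. We know of no other proof. The potential function of Ahn and Sra \cite{AS} could replace the estimate sequence, but it also requires convexity and smoothness on a neighborhood. The related method EPIC \cite{EPIC} avoids the leading angle, and its analysis again rests on Hessian bounds over a convex sublevel set.

\paragraph{Substitutes for convexity}
Alimisis, Kressner, Shao and Vandereycken \cite{AKSV} analyze a preconditioned iteration without momentum by comparing each point only with the eigenvector. Our Lemma~\ref{lem:growth} and the case $w=u$ of Lemma~\ref{lem:galerkin} are variants of their Propositions~7 and~8. A momentum method must also compare two iterates with each other. Without preconditioning, Alimisis, Vary and Vandereycken \cite{AVV} achieve this by adding a geodesic search to the algorithm, following the line search idea of \cite{NGGD}. Subspace optimality is also used in potential-based analyses of conjugate gradients \cite{KV}.

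Our observation is that RAP needs no additional search: its iterate already minimizes $\Rq$ on the great circle through itself and the momentum vector. One identity then handles both comparisons, and it gives almost twice what the first-order convexity inequality gives. This margin pays for the variation of the denominator $x^\T Mx$. The energy we use has the standard form found in \cite{AS,EPIC}. As in \cite{SC,EPIC}, one induction proves both its decay and the confinement of the iterates.

\paragraph{Paper organization}
Section~2 contains four elementary estimates for the Rayleigh quotient. In Section~3 we prove the convergence result, Theorem~\ref{thm:main}, and obtain the theorem of Shao and Chen as Corollary~\ref{cor:SC}. We also find explicit parameters for which
\[
\Rq(x_m)-\lambda_1\le\frac54\Bigl(1-\frac1{2\sqrt\kappa}\Bigr)^m\bigl(\Rq(x_0)-\lambda_1\bigr),
\qquad
\kappa=\max\Bigl\{9,\ \kappa_\nu\frac{1-\lambda_1/\lambda_n}{1-\lambda_1/\lambda_2}\Bigr\},
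\]
whenever $\Rq(x_0)$ is close enough to $\lambda_1$. In \cite[Corollary~17]{SC}, this condition number is reached only up to higher-order terms and for a leading angle near $\pi/2$. Section~4 treats Schwarz preconditioners. The one fact of spherical trigonometry that we need is proved in Appendix~A. The results of \cite[Section~3]{SC} on general manifolds are neither used nor reproved.

\paragraph{Notations}
We write $\norm{x}_G^2=x^\T Gx$ and drop the subscript for $G=I$. On the unit sphere, $d(x,y)=\arccos(x^\T y)\ge\norm{x-y}$ is the geodesic distance. For $p\perp y$ and $t=d(y,w)<\pi$,
\[
\exp_y(p)=y\cos\norm p+\frac{\sin\norm p}{\norm p}\,p,
\qquad
\log_y(w)=\frac{t}{\sin t}\,(w-y\cos t),
\]
with $\exp_y(0)=y$ and $\log_y(y)=0$.

\section{The Rayleigh quotient on the $B$-sphere}
\subsection{Normalization}
With $\sigma=u^\T Au/u^\T Bu$, define
\begin{equation}\label{eq:const}
\mu_*=\frac{2\lambda_1\nu_{\min}}{\sigma}\Bigl(1-\frac{\lambda_1}{\lambda_2}\Bigr),\qquad
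L_*=\frac{2\lambda_1\nu_{\max}}{\sigma}\Bigl(1-\frac{\lambda_1}{\lambda_n}\Bigr),\qquad
\chi=\sqrt{\frac{\nu_{\max}}{\sigma}}\ge1.
\end{equation}
The substitution $x\mapsto B^{1/2}x$ turns $B$ into the identity. Multiplying $A$ and $M$ by a common positive factor does not change $\Rq$. Neither operation changes the eigenvalues or the constants \eqref{eq:const}. In Sections~2 and~3 we may therefore assume
\[
B=I,\qquad \norm u=\norm u_M=1,\qquad\text{so that}\quad\sigma=\lambda_1.
\]
Put $C=A-\lambda_1M$, which is positive semidefinite and satisfies $Cu=0$. The error and its gradient are
\[
f(y)=\Rq(y)-\lambda_1=\frac{y^\T Cy}{\norm y_M^2},
\qquad
\nabla f(y)=\frac{2\,(C-f(y)M)\,y}{\norm y_M^2}\perp y.
\]
Throughout, $\mu$ and $L$ are any numbers with $0<\mu\le\mu_*$ and $L\ge L_*$. The following bounds are classical; compare \cite{Knyazev01}.

\begin{lemma}\label{lem:forms}
Every vector $w$ satisfies $\norm w_M\le\chi\norm w$ and $w^\T Cw\le\frac L2\norm w^2$. If $w\perp u$, then $w^\T Cw\ge\frac\mu2\norm w^2$.
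\end{lemma}
\begin{proof}
The first two bounds follow from $\lambda_1M\preceq A\preceq\nu_{\max}I$ and $C\preceq(1-\lambda_1/\lambda_n)A$. For the third, choose $t$ so that $w'=w-tu$ is $M$-orthogonal to $u$. Then $\Rq(w')\ge\lambda_2$ unless $w'=0$, so
\[
w^\T Cw=w'^\T Cw'\ge\gap\,\norm{w'}_A^2\ge\gap\,\nu_{\min}\norm{w'}^2.
\]
Finally, $\norm{w'}\ge\norm w$ because $w\perp u$.
\end{proof}

\subsection{Growth, descent and Galerkin orthogonality}
In this subsection $y$ is a unit vector, $\theta=d(y,u)$, $g=\nabla f(y)$, $s=\norm y_M$ and $\epsilon=1/50$. By Lemma~\ref{lem:forms}, $s\ge1-\chi\theta$.

\begin{lemma}\label{lem:growth}
If $\theta\le\pi/2$, then $\theta\le(1+\chi\theta)\sqrt{2f(y)/\mu}$.
\end{lemma}
\begin{proof}
By continuity we may take $\theta<\pi/2$. Then $y$ is a multiple of $u+w$ with $w\perp u$ and $\norm w=\tan\theta\ge\theta$. Lemma~\ref{lem:forms} gives
\[
\sqrt{2f(y)/\mu}\ge\frac{\norm w}{\norm{u+w}_M}\ge\frac{\norm w}{1+\chi\norm w}\ge\frac{\theta}{1+\chi\theta}.\qedhere
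\]
\end{proof}

\begin{lemma}\label{lem:descent}
If $\chi\theta\le\epsilon$, then $z=y-s^2g/L$ satisfies $\norm g^2/(2L)\le\frac{10}9\bigl(f(y)-f(z)\bigr)$.
\end{lemma}
\begin{proof}
The matrix $D=C-f(y)M$ satisfies $D\preceq\frac L2I$, $y^\T Dy=0$ and $2Dy=-L(z-y)$. Expanding $z^\T Dz$ about $y$ yields
\begin{equation}\label{eq:descent}
\bigl(f(y)-f(z)\bigr)\norm z_M^2=-z^\T Dz\ge\frac L2\norm{z-y}^2=s^4\,\frac{\norm g^2}{2L}.
\end{equation}
We have $f(z)\ge0$ and $s^2f(y)=(y-u)^\T C(y-u)\le L\theta^2/2$, so \eqref{eq:descent} implies $\norm{z-y}\le\theta\norm z_M/s$. Hence $\norm z_M\le s+\epsilon\norm z_M/s$, that is, $s^2/\norm z_M\ge s-\epsilon\ge0.96$. Insert this in \eqref{eq:descent} and use $0.96^2>9/10$.
\end{proof}

The next lemma replaces convexity, which would give the constant $1$ in place of $1.95$.

\begin{lemma}\label{lem:galerkin}
Let $w$ be a unit vector that minimizes $f$ on $\spa{w,y}$. If $\chi\theta\le\epsilon$ and $\chi d(w,y)\le\epsilon$, then
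\[
g^\T\log_y(w)\le-1.95\,\bigl(f(y)-f(w)\bigr).
\]
\end{lemma}
\begin{proof}
Minimality gives $f(y)\ge f(w)$ and $y^\T\nabla f(w)=0$, that is, $y^\T Cw=f(w)\,y^\T Mw$. With $t=d(w,y)$, and since $g\perp y$,
\[
g^\T\log_y(w)=\frac t{\sin t}\,g^\T w=-2\,\frac t{\sin t}\,\frac{y^\T Mw}{s^2}\,\bigl(f(y)-f(w)\bigr).
\]
Here $t/\sin t\ge1$ and $y^\T Mw/s^2\ge1-\norm{w-y}_M/s\ge1-\epsilon/(1-\epsilon)=48/49>0.975$.
\end{proof}

\section{Riemannian acceleration with preconditioning}
\subsection{The method and its Ritz property}
Suppose $\kappa=L/\mu\ge9$, and let
\[
\alpha=\frac1{2\sqrt\kappa}\le\frac16,
\qquad
\tau=\frac{\alpha(1-4\alpha)}{1-4\alpha^2}\le\frac{1/16}{8/9}<\frac1{14}.
\]
From a unit vector $x_0=v_0$, RAP computes for $m=0,1,\dots$
\begin{equation}\label{eq:RAP}
\left\{
\begin{aligned}
y_m&=\exp_{x_m}\bigl(\tau\log_{x_m}(v_m)\bigr),\qquad g_m=\nabla f(y_m),\\
v_{m+1}&=\exp_{y_m}\Bigl((1-4\alpha)\log_{y_m}(v_m)-\frac{4\alpha}\mu\,g_m\Bigr),\\
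x_{m+1}&=\text{a unit minimizer of $f$ on $\spa{x_m,y_m,g_m}$ with $x_{m+1}^\T y_m\ge0$}.
\end{aligned}
\right.
\end{equation}

\begin{remark}
This is \cite[Algorithm~2]{SC} in the coordinates $B=I$. That algorithm sets $\beta=3/(2\sqrt\kappa-4)$, takes the positive root $\alpha$ of $\alpha(\alpha+\beta)=(1+\beta)/\kappa$, and puts $\gamma=\alpha\mu/(\alpha+\beta)$. Our $\alpha$ satisfies $1+\beta=(1-\alpha)/(1-4\alpha)$ and $\alpha+\beta=4\alpha(1+\beta)$. It is therefore that root, and the three coefficients used in \cite{SC} are
\[
\frac\alpha{1+\alpha+\beta}=\tau,\qquad\frac{1-\alpha}{1+\beta}=1-4\alpha,\qquad\frac\alpha{(1+\beta)\gamma}=\frac{4\alpha}\mu.
\]
The sign of the Ritz vector is left implicit in \cite{SC}, where the iterates are taken in the hemisphere around $u$. The proof below shows that the rule in \eqref{eq:RAP} selects the same sign.
\end{remark}

Since $y_m$ divides the arc from $x_m$ to $v_m$ in the ratio $\tau/(1-\tau)=\alpha(1-4\alpha)/(1-\alpha)$, we have
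\begin{equation}\label{eq:collinear}
(1-\alpha)\log_{y_m}(x_m)=-\alpha(1-4\alpha)\log_{y_m}(v_m).
\end{equation}

\begin{lemma}\label{lem:ritz}
The values $f(x_m)$ are nonincreasing, and $x_m$ minimizes $f$ on $\spa{x_m,y_m}$.
\end{lemma}
\begin{proof}
The trial space $\spa{x_m,y_m,g_m}$ contains $x_m$, which proves the first claim. By \eqref{eq:collinear} it contains $\log_{y_m}(v_m)$, hence $v_{m+1}$, and hence $y_{m+1}\in\spa{x_{m+1},v_{m+1}}$. This proves the second claim at index $m+1$. At index $0$ it holds because $y_0=x_0$.
\end{proof}

\subsection{Analysis for convergence rate}
\begin{theorem}\label{thm:main}
Let $0<\mu\le\mu_*$, $L\ge L_*$ and $\kappa=L/\mu\ge9$. If
\begin{equation}\label{eq:init}
\Rq(x_0)-\lambda_1\le\frac{\mu}{\max\{2^{13}\chi^2,\ 20\sqrt\kappa\}},
\end{equation}
then the iteration \eqref{eq:RAP} is well defined, $\Rq(x_m)$ is nonincreasing, and
\begin{equation}\label{eq:rate}
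\Rq(x_m)-\lambda_1\le\frac54\Bigl(1-\frac1{2\sqrt\kappa}\Bigr)^m\bigl(\Rq(x_0)-\lambda_1\bigr)\qquad\text{for all }m\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta=\sqrt{2f(x_0)/\mu}$. Condition \eqref{eq:init} says that $\chi\delta\le1/64$ and $\delta^2\le\alpha/5$. By Lemma~\ref{lem:growth}, every unit vector $x$ with $f(x)\le f(x_0)$ satisfies
\begin{equation}\label{eq:level}
\min_\pm d(\pm x,u)\le\frac\delta{1-\chi\delta}\le1.02\,\delta.
\end{equation}
Choose the sign of $u$ so that $d(x_0,u)\le1.02\,\delta$, and define
\[
E_m=\frac{10}9f(x_m)+\frac\mu8\,d(v_m,u)^2.
\]
Then $E_0\le(\frac{10}9+\frac{1.02^2}4)f(x_0)\le\frac{25}{18}f(x_0)$. We show by induction that
\[
d(x_m,u)\le1.02\,\delta\qquad\text{and}\qquad E_m\le(1-\alpha)^mE_0,
\]
which gives \eqref{eq:rate} because $\frac9{10}\cdot\frac{25}{18}=\frac54$. Assume both bounds at index $m$, and write $x,y,v,g$ for $x_m,y_m,v_m,g_m$.

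\emph{Distances.} From $d(v,u)^2\le8E_0/\mu\le\frac{50}9\delta^2$ we get $d(v,u)\le2.4\,\delta$. Therefore
\[
d(x,v)\le3.5\,\delta,\qquad d(x,y)=\tau\,d(x,v)\le0.25\,\delta,\qquad d(y,u)\le1.27\,\delta\le\frac1{50\chi}.
\]
So the step is well defined, and Lemmas~\ref{lem:growth} and~\ref{lem:descent} apply at $y$. Lemma~\ref{lem:galerkin} applies with $w=u$ and, by Lemma~\ref{lem:ritz}, with $w=x$. By \eqref{eq:level}, one of $\pm x_{m+1}$ lies within $1.02\,\delta$ of $u$, and hence within $2.29\,\delta<\pi/2$ of $y$. By the sign rule, that vector is $x_{m+1}$.

\emph{Energy.} Put $p=\log_y(v)$, $a=\log_y(u)$ and $b=(1-4\alpha)p-a$. Lemma~\ref{lem:sphere} gives $d(v_{m+1},u)\le\norm{b-4\alpha g/\mu}$. Expanding the square, and using \eqref{eq:collinear} and $4\alpha^2=\mu/L$, we obtain
\begin{equation}\label{eq:three}
\frac\mu8\,d(v_{m+1},u)^2\le\frac\mu8\norm b^2+g^\T\bigl((1-\alpha)\log_y(x)+\alpha\log_y(u)\bigr)+\frac{\norm g^2}{2L}.
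\end{equation}
We bound the three terms by means of $\Delta=f(y)-(1-\alpha)f(x)$. Since $f(x)\le f(y)$ by Lemma~\ref{lem:ritz}, we have $\Delta\ge\alpha f(y)\ge0$.

For the first term, write $b=(1-4\alpha)(p-a)-4\alpha a$. The Cauchy--Schwarz inequality with weights $1-5\alpha$ and $5\alpha$ gives
\[
\norm b^2\le\frac{(1-4\alpha)^2}{1-5\alpha}\norm{p-a}^2+\frac{16\alpha}5\norm a^2\le(1-\alpha)^2\norm{p-a}^2+\frac{16\alpha}5\norm a^2,
\]
because $(1-4\alpha)^2\le(1-5\alpha)(1-2\alpha)$ for $\alpha\le1/6$. Both $p$ and $a$ have norm at most $R=3.5\,\delta\le1$, and $R^2/3\le\alpha$. Thus $(1-\alpha)\norm{p-a}^2\le d(v,u)^2$ by Lemma~\ref{lem:sphere}. Also $\mu\norm a^2\le2\cdot1.02^2f(y)$ by Lemma~\ref{lem:growth}. As $\frac45\cdot1.02^2<\frac56$, it follows that
\[
\frac\mu8\norm b^2\le(1-\alpha)\frac\mu8\,d(v,u)^2+\frac56\Delta.
\]
The second term is at most $-1.95\,\Delta$, by Lemma~\ref{lem:galerkin} with $w=x$ and $w=u$. For the third term, the vector $z$ of Lemma~\ref{lem:descent} lies in the trial space, so
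\[
\frac{\norm g^2}{2L}\le\frac{10}9\bigl(f(y)-f(x_{m+1})\bigr)=\frac{10}9\bigl(\Delta+(1-\alpha)f(x)-f(x_{m+1})\bigr).
\]
Substituting the three bounds into \eqref{eq:three} completes the induction:
\[
E_{m+1}\le(1-\alpha)E_m+\Bigl(\frac56+\frac{10}9-1.95\Bigr)\Delta\le(1-\alpha)E_m.\qedhere
\]
\end{proof}

\subsection{Choices of parameters}
We now recall the parameters of Shao and Chen \cite[Theorem~16]{SC}. Fix $\lambda_1\le\rho<(\lambda_1+\lambda_2)/2$, and let $x$ and $w$ range over nonzero vectors with $\Rq(x)\le\rho$ and $w^\T Bx=0$. Let $\varsigma_{\min}$ and $\varsigma_{\max}$ be the extreme values of $x^\T Ax/x^\T Bx$, and let $\varrho=\inf\Rq(w)$. The leading angle $\vartheta$ is given by $\cos\vartheta=\sup|w^\T Ax|/(\norm w_A\norm x_A)$. Set
\begin{gather*}
\mu_B=\frac{2\nu_{\min}\lambda_1}{\varsigma_{\max}}\Bigl(1-\frac\rho\varrho\Bigr)-C_{\mathcal X},\qquad
L_B=\frac{2\nu_{\max}\rho}{\varsigma_{\min}}\Bigl(1-\frac{\lambda_1}{\lambda_n}\Bigr)+C_{\mathcal X},\\
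C_{\mathcal X}=\frac{8\nu_{\max}\rho}{\varsigma_{\min}}\biggl(\frac{\rho-\lambda_1}{\lambda_1}+\Bigl(\frac{\rho-\lambda_1}{\lambda_1}\Bigr)^{1/2}\cos\vartheta\biggr).
\end{gather*}
The next statement is \cite[Theorem~29]{SC}, with the prefactor $2$ improved to $5/4$. To deduce it we use only these definitions.

\begin{corollary}\label{cor:SC}
Suppose $L_B\ge9\mu_B>0$, and let $\kappa_B=L_B/\mu_B$. If
\[
\Rq(x_0)-\lambda_1\le\frac{\rho-\lambda_1}{11(1+2\sqrt{\kappa_B})^2\kappa_B},
\]
then RAP with $(\mu,L)=(\mu_B,L_B)$ is monotone and satisfies \eqref{eq:rate} with $\kappa=\kappa_B$.
\end{corollary}
\begin{proof}
Take $x=u$ in the definitions. This gives $\varsigma_{\min}\le\sigma\le\varsigma_{\max}$. It also gives $\varrho\le\lambda_2$, since the span of the first two eigenvectors contains a nonzero vector $B$-orthogonal to $u$. With $\rho\ge\lambda_1$ and $\cos\vartheta\ge0$, we get
\[
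\mu_B\le\mu_*-C_{\mathcal X},\qquad L_B\ge L_*+C_{\mathcal X},\qquad C_{\mathcal X}\ge8\chi^2(\rho-\lambda_1)\ge0.
\]
As $\mu_B>0$, we have $L_*\ge\mu_*>C_{\mathcal X}$, so $L_B\ge2C_{\mathcal X}\ge16\chi^2(\rho-\lambda_1)$. Hence
\[
\Rq(x_0)-\lambda_1\le\frac{\mu_B}{176\,\chi^2(1+2\sqrt{\kappa_B})^2}.
\]
The denominator is at least $176\cdot49\,\chi^2>2^{13}\chi^2$, and it also exceeds $20\sqrt{\kappa_B}$. So Theorem~\ref{thm:main} applies.
\end{proof}

Theorem~\ref{thm:main} also allows parameters that involve neither $\rho$ nor $\vartheta$.

\begin{corollary}\label{cor:explicit}
Let $\mu=\mu_*$ and $L=\max\{L_*,9\mu_*\}$. If $\Rq(x_0)-\lambda_1\le2^{-12}(\gap/\kappa_\nu)^{3/2}\lambda_1$, then RAP is monotone and satisfies \eqref{eq:rate} with
\[
\kappa=\max\Bigl\{9,\ \kappa_\nu\frac{1-\lambda_1/\lambda_n}{1-\lambda_1/\lambda_2}\Bigr\}\le\frac{9\kappa_\nu}{\gap}.
\]
\end{corollary}
\begin{proof}
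In \eqref{eq:init}, the numerator is $2\lambda_1\chi^2\gap/\kappa_\nu$ and the denominator is at most $2^{13}\chi^2(\kappa_\nu/\gap)^{1/2}$.
\end{proof}

\section{Elliptic eigenvalue problems with Schwarz preconditioners}
The setting is that of \cite[Section~5]{SC}. A symmetric, uniformly elliptic second-order Dirichlet problem with Lipschitz coefficients on a convex polygonal domain is discretized in nested linear finite element spaces $V_H\subset V_h$, with mesh sizes $h<H<1$. In this section $\dual{\cdot,\cdot}$ and $\norm\cdot$ refer to $L^2$, $A$ is the discrete operator on $V_h$, and $M=I$. The additive Schwarz preconditioner is
\[
B^{-1}=\sum_{i=0}^NR_i^\T B_i^{-1}R_i.
\]
Here $R_0$ is the $L^2$ projection onto $V_H$ and $B_0=R_0AR_0^\T$. For $i\ge1$, the operator $B_i$ is symmetric positive definite on a local space $V_i$, and $R_i^\T\colon V_i\to V_h$ is the prolongation. Let $(\lambda_0,u_0)$ be the smallest eigenpair of $B_0$, with $\norm{u_0}=1$. The symbol $\lesssim$ hides constants independent of $h$, $H$ and $\gap$.

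\begin{assumption}\label{asp}
We have $\lambda_0-\lambda_1\lesssim\lambda_1H^2$. Moreover, for all $w_i\in V_i$ and $w\in V_h$,
\[
\Bigl\lVert\sum_{i=1}^NR_i^\T w_i\Bigr\rVert_A^2\lesssim\sum_{i=1}^N\norm{w_i}_{B_i}^2,
\qquad
\sum_{i=1}^N\dual{R_iw,B_i^{-1}R_iw}\lesssim\frac{H^2}{\lambda_1}\norm w^2.
\]
\end{assumption}

The first of these three standard properties is the Galerkin eigenvalue estimate \cite{BO}. The second expresses finite covering and local stability, and the third is the Friedrichs inequality on subdomains with bounded overlap \cite{TW}. Shao and Chen take the same facts as input \cite[Assumption~31 and Proposition~33]{SC}.

\begin{theorem}
Under Assumption~\ref{asp}, there is $c>0$, depending only on its hidden constants, with the following property. If $H\le c\,(\gap/\kappa_\nu)^{3/4}$, then RAP with the parameters of Corollary~\ref{cor:explicit}, started from the normalized vector $B^{-1}u_0$, is monotone and satisfies
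\[
\Rq(x_m)-\lambda_1\le\frac54\Bigl(1-\frac16\sqrt{\gap/\kappa_\nu}\Bigr)^m\bigl(\Rq(x_0)-\lambda_1\bigr).
\]
\end{theorem}
\begin{proof}
Let $w_i=B_i^{-1}R_iu_0$ and $e=\sum_{i\ge1}R_i^\T w_i$, so that $\lambda_0B^{-1}u_0=u_0+\lambda_0e$. Assumption~\ref{asp} gives
\[
\norm e_A^2\lesssim\sum_{i\ge1}\norm{w_i}_{B_i}^2=\dual{u_0,e}\lesssim H^2/\lambda_1.
\]
In particular $\dual{u_0,e}\ge0$, so $\norm{u_0+\lambda_0e}\ge1$. Since $0\preceq A-\lambda_1I\preceq A$, it follows that
\[
\Rq(x_0)-\lambda_1\le2(\lambda_0-\lambda_1)+2\lambda_0^2\norm e_A^2\lesssim\lambda_1H^2.
\]
For small enough $c$, Corollary~\ref{cor:explicit} applies.
\end{proof}

\begin{remark}
The corresponding result \cite[Theorem~38]{SC} requires $H$ to be sufficiently small and at most $(\gap^3-\gap^4)/\kappa_\nu^4$. The latter bound gives $H^{1/4}\le(\gap/\kappa_\nu)^{3/4}$, so our condition holds there as soon as $H\le c^{4/3}$.
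\end{remark}

\section{Concluding remarks}
In the original analysis of RAP, the Rayleigh--Ritz step provides monotonicity and sufficient decrease. It also provides a Galerkin relation between the iterate and the momentum vector, and this relation makes a convexity theory for the preconditioned problem unnecessary. Like the original theorem, ours is local and assumes suitable values of $\mu$ and $L$. The constant $2^{13}$ was chosen to cover the initial condition of \cite{SC} and has not been optimized.

\appendix
\section{Distances on the sphere}
The following comparison is known; see \cite[Lemma~7]{ZS} for a version with other constants.

\begin{lemma}\label{lem:sphere}
Let $y$ be a unit vector and $p,a\perp y$. Then $d(\exp_y(p),\exp_y(a))\le\norm{p-a}$. If $\norm p,\norm a\le R\le1$, then also
\[
(1-R^2/3)\norm{p-a}^2\le d(\exp_y(p),\exp_y(a))^2.
\]
\end{lemma}
\begin{proof}
Let $r=\norm p$, $t=\norm a$, and let $\phi$ be the angle between $p$ and $a$. Direct expansion gives
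\begin{align*}
\norm{p-a}^2&=(r-t)^2+2rt\,(1-\cos\phi),\\
\norm{\exp_y(p)-\exp_y(a)}^2&=4\sin^2\frac{r-t}2+2\sin r\sin t\,(1-\cos\phi).
\end{align*}
Since $|\sin\xi|\le|\xi|$, the map $\exp_y$ is $1$-Lipschitz into $\mathbb R^n$. It therefore sends the segment from $p$ to $a$ to a spherical curve of length at most $\norm{p-a}$, which proves the first claim. For the second, compare the two lines termwise using $\sin\xi\ge(1-R^2/6)\xi$ on $[0,R]$. The claim follows because $(1-R^2/6)^2\ge1-R^2/3$ and an arc is at least as long as its chord.
\end{proof}

\end{document}
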